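# Mistake Rates in Partial-Feedback Online Learning Are Quantized

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial-feedback online learning, a hidden subset of a hypothesis class determines which labels are acceptable, and the learner is shown one acceptable label per round. The optimal deterministic number of mistakes in $T$ rounds is the partial-feedback Littlestone dimension $\mathrm{PFL}_T$. We ask which values $\lim_T\mathrm{PFL}_T/T$ can take, and prove an analogue of the Erdős–Stone theorem. If the label space or the sequential graph dimension is finite, the limit is one of $0,\frac12,\frac23,\frac34,\dots,1$. For finite sequential graph dimension it equals $1-1/\kappa$, where $\kappa$ is a horizon-free parameter that we call the *ambiguity number*. In particular, a learner that is guaranteed to be right more often than wrong, at a single horizon, can be replaced by one with sublinear regret. Finally, we show that the finiteness assumption is needed: over countably many labels, infinitely many rates occur strictly between $\frac12$ and $\frac23$.

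## 1 Introduction

Suppose that a stream of instances is labeled by a pool of annotators, each following a fixed rule, and that the log keeps one answer per instance. A prediction is acceptable if some annotator would have given it, but the log does not say whether this happened. Shao, Fang, Lin and Tao (2026) formalized this as set-realizable *partial-feedback online learning*. They found that very small classes can be unlearnable: the shifts of the sine function cost at most two mistakes under ordinary feedback, but at least $T/2$ under partial feedback. We ask how well one can predict on such a class.

**Protocol with deterministic learners.** An unknown *pool* $F$ is a subset of a known class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. In round $t$ the learner receives $x_t$, predicts $\hat y_t$, and is shown a *witness* $y_t\in F(x_t):=\{f(x_t):f\in F\}$. The round is a *hit* if $\hat y_t\in F(x_t)$ and a *mistake* otherwise.

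**The mistake rate.** The optimal fraction of mistakes converges to a number $\rho(\mathcal H)\in[0,1]$. Which numbers arise, and what property of $\mathcal H$ selects one? In ordinary online classification the answer is $0$ or $1$. If the acceptable sets are subject to arbitrary constraints, every rational in $[0,1]$ arises (Example 2). When the pool may be any subset of $\mathcal H$, the answer turns out to be rigid.

**Ambiguous witnesses.** A witness shows that the pool contains a hypothesis fitting it. Suppose that $k$ hypotheses fit the witness and disagree with one another on all later instances. A learner relying on this witness must then divide its predictions $k$ ways. The ambiguity number $\kappa(\mathcal H)$ is the largest $k$ for which the adversary can repeat this situation for arbitrarily many rounds.

**Contributions.**

- *(An exact rate.)* If the sequential graph dimension is finite, then $\mathrm{PFL}_T=(1-1/\kappa)T+O(T^{1-c})$ for some $c>0$, over any label space (Theorem 4). With $K\ge2$ labels, the possible rates are exactly $0,\frac12,\dots,1-\frac1K$ and $1$.
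- *(Boosting.)* Under the same assumption, a guaranteed accuracy above $1/(k+1)$ at one horizon implies long-run accuracy at least $1/k$ (Corollary 6).
- *(Computing the rate.)* We express $\kappa$ by explicit patterns for finite label spaces and by counting curves through a point for families of curves. The sine class has rate exactly $\frac12$. For binary classes we also determine the randomized rate (Theorems 7–9).
- *(Failure in general.)* For each $m\ge1$, some class of finite Littlestone dimension has rate $2m/(3m+1)$ (Theorem 10).

**Technical Challenge.** The two bounds must meet at the same integer. The learner never observes its mistakes, and the pool can be arbitrarily large, so there is no small family of pools to compete with. We compete instead with the hypotheses fitting one witness, and pass the rounds on which they disagree too much to simpler subproblems. The adversary needs $k$ pools that essentially do not overlap, whereas ambiguity only separates hypotheses fitting the same witness. A Ramsey argument on trees removes the other overlaps.

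## 2 Related Works

The closest work is Shao et al. (2026), who identify the deterministic minimax regret with $\mathrm{PFL}_T$, prove the lower bound for the sine class, and study the condition $\mathrm{PFL}_T/T\to1$. Their model weakens the set-valued feedback of Raman et al. (2024). Joshi et al. (2025) prove a logarithmic mistake bound for finite classes of set-valued functions, which gives $\mathrm{PFL}_T\le|\mathcal H|$ here. Pour et al. (2026) characterize the optimal mistake bound of set-valued classes by a tree dimension, and Hanneke et al. (2026) characterize PAC learnability from one correct label when acceptable sets have bounded size. To our knowledge, no earlier work determines the possible leading constants of a linear mistake bound in this model. Thresholds of the form $1/k$ also appear in single-label multiclass boosting, where they separate list sizes (Brukhim et al., 2023); here they are the optimal accuracies themselves. The form of our result follows Erdős and Stone (1946), whose theorem implies that every Turán density of a graph is $1-1/k$ for an integer $k$. Our rank induction is modeled on the Standard Optimal Algorithm (Littlestone, 1988; Daniely et al., 2011). We use the proper online learner of Hanneke et al. (2021), the tree Ramsey theorem of Fioravanti et al. (2024), and the sequential graph dimension of Hanneke et al. (2023).

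## 3 Formal Definition

**Protocol.** Fix a nonempty class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. An *example* is a pair $z=(x,y)$, and $h$ *fits* $z$ if $h(x)=y$. A pool is *consistent* with a play if every example $(x_t,y_t)$ is fitted by one of its members. Against a deterministic learner, the adversary may equivalently name a consistent pool after the last round.

Except in Example 2, the acceptable sets are unrestricted: the family $\mathcal S(\mathcal Y)$ of Shao et al. contains all nonempty subsets of $\mathcal Y$. Our adversaries use finite pools, so admitting all nonempty finite sets is enough.

**Loss and rate.** Let $\mathrm{PFL}_T=\mathrm{PFL}_T(\mathcal H)$ be the smallest worst-case number of mistakes of a deterministic learner in $T$ rounds. This equals the dimension of the same name, by Theorem 6 of Shao et al. Restarting the learner gives $\mathrm{PFL}_{S+T}\le\mathrm{PFL}_S+\mathrm{PFL}_T$, so the following limit exists by Fekete's lemma.

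**Definition 1 (Mistake rate).** $\rho(\mathcal H):=\lim_{T\to\infty}\mathrm{PFL}_T(\mathcal H)/T$.

**Classical dimensions.** Write $\mathrm L(\mathcal H)$ for the multiclass Littlestone dimension. The *sequential graph dimension* $\mathrm{SG}(\mathcal H)$ is the Littlestone dimension of the binary class $\{z\mapsto\mathbf 1[h\text{ fits }z]:h\in\mathcal H\}$. We recall three known facts. Part (b) is due to Hanneke et al. (2023), and (c) is the easy half of Shelah's (1978) correspondence between trees and thresholds.

**Lemma 2.**

(a) *If $\mathrm L(\mathcal H)=\infty$, then $\mathrm{PFL}_T=T$ for all $T$.*

(b) *If $\mathcal Y$ and $\mathrm L(\mathcal H)$ are finite, then so is $\mathrm{SG}(\mathcal H)$.*

(c) *Let $\mathrm{SG}(\mathcal H)=d<\infty$ and $N=2^{d+1}$. Suppose $g_1,\dots,g_N\in\mathcal H$ and examples $z_1,\dots,z_N$ are such that $g_a$ fits $z_l$ whenever $a>l$. Then $g_a$ fits $z_l$ for some $a\le l$.*

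*Proof.* (a) One-element pools recover ordinary online classification.

(b) Take a shattered tree of examples of depth $n$. Along each branch, give the Standard Optimal Algorithm the instances, labeled by a hypothesis realizing that branch. The positions and true labels of its at most $\mathrm L(\mathcal H)$ errors determine the branch. Hence $2^n\le(n|\mathcal Y|+1)^{\mathrm L(\mathcal H)}$, which bounds $n$.

(c) Otherwise, binary search for the index $a$ gives a shattered tree of depth $d+1$. ∎

## 4 Deterministic Learners

### 4.1 A First Look: Almost-Constant Classes

**Example 1.** For $k\ge2$, let $\mathcal H$ consist of the functions $\mathbb N\to[k]$ that equal a constant, their *background*, at all but at most one point.

The learner repeats an earlier witness on a repeated instance and cycles through $[k]$ on new instances. Any single member of the pool then supplies enough hits for a total of $T/k-O(1)$.

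The adversary shows distinct instances and always reveals a witness different from the prediction. At the end it picks a least predicted label $a\in[k]$ and explains each witness by the hypothesis with background $a$. Then $F(x_t)\subseteq\{y_t,a\}$, so there are at most $T/k$ hits. Thus $\rho(\mathcal H)=1-1/k$.

### 4.2 The Ambiguity Number

The adversary above had two witnesses available in every round, each with $k$ conflicting explanations. The next definition keeps these features and lets everything else depend on the history.

**Definition 3 (Ambiguous trees).** A *$k$-ambiguous tree of depth $n$* has an instance $x_v$ at each node $v\in\{0,1\}^{<n}$. Each edge $(v,b)$, with $b\in\{0,1\}$, carries a label $y_{v,b}$ and hypotheses $h^1_{v,b},\dots,h^k_{v,b}\in\mathcal H$. We require:

1. $y_{v,0}\ne y_{v,1}$;
2. every $h^j_{v,b}$ fits $(x_v,y_{v,b})$;
3. the labels $h^1_{v,b}(x_w),\dots,h^k_{v,b}(x_w)$ are pairwise distinct at every node $w$ that has $vb$ as a prefix.

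Let $\mathrm{Amb}_k(\mathcal H)$ be the supremum of the depths of such trees; it is nonincreasing in $k$. The *ambiguity number* is
$$\kappa(\mathcal H):=\sup\big(\{1\}\cup\{k:\mathrm{Amb}_k(\mathcal H)=\infty\}\big).$$

*Remark.* In contrast to a Littlestone tree, no hypothesis has to fit more than one edge.

**Theorem 4 (The Ambiguity Number Determines the Rate).** *Let $\mathcal Y$ be arbitrary, $d=\mathrm{SG}(\mathcal H)<\infty$ and $\kappa=\kappa(\mathcal H)$. If $\kappa=\infty$, then $\mathrm{PFL}_T=T$ for all $T$. Otherwise put $r=\mathrm{Amb}_{\kappa+1}(\mathcal H)$ and $c=1/((2\kappa+6)r+1)$. Then for all $T\ge1$,*
$$T-\Big\lfloor\frac T\kappa\Big\rfloor\ \le\ \mathrm{PFL}_T\ \le\ \Big(1-\frac1\kappa\Big)T+C\,T^{1-c},$$
*where $C$ depends only on $d$, $\kappa$ and $r$. In particular, $\rho(\mathcal H)=1-1/\kappa$.*

**Corollary 5 (Finite Label Spaces).** *If $2\le|\mathcal Y|=K<\infty$, the possible rates are exactly $1-1/k$ for $1\le k\le K$, together with $1$. The rate is $1$ if and only if $\mathrm L(\mathcal H)=\infty$.*

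*Proof.* Condition 3 gives $\kappa\le K$, so apply Lemma 2(a,b) and Theorem 4. The values are attained by a one-element class, by Example 1, and by $\mathcal Y^{\mathbb N}$. ∎

**Corollary 6 (Boosting).** *Suppose $\mathcal Y$ or $\mathrm{SG}(\mathcal H)$ is finite, and let $k\ge1$. If for some $n$ a deterministic learner guarantees more than $n/(k+1)$ hits in $n$ rounds, then $T/k-O(T^{1-c})$ hits can be guaranteed in $T$ rounds, for some $c>0$.*

*Proof.* Lemma 2(a,b) gives $\mathrm{SG}(\mathcal H)<\infty$ in either case. The lower bound of Theorem 4 forces $\kappa\le k$, and the upper bound finishes the proof. ∎

*Proof sketch of Theorem 4.* Full proofs are in Appendices A and B.

**Upper bound.** Rank a set of instances by the depth of the $(\kappa+1)$-ambiguous trees inside it. At each instance, all witnesses but at most one have the following property: any $\kappa+1$ hypotheses fitting the witness take distinct values only on a set of smaller rank. The learner predicts the exceptional label until such a witness appears, and then maintains a small committee of hypotheses fitting it. If the committee proposes at most $\kappa$ labels, its plurality label has at least a $1/\kappa$ share of the votes, and a no-regret choice of committees turns this share into hits. Otherwise the round belongs to a subproblem of smaller rank.

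**Lower bound.** Pass to a subtree on which coincidences between hypotheses follow a fixed pattern. Lemma 2(c) shows that every coincidence between different edges also occurs on instances below both edges. This allows us to number the hypotheses so that only equal numbers coincide. The $\kappa$ numbers give $\kappa$ consistent pools, and the adversary can ensure that each prediction is a hit for at most one of them. ∎

### 4.3 Two Applications: Stars and Curves

For finite label spaces, the trees can be replaced by the configuration of Example 1. A *double $k$-star* consists of distinct instances $x_1,\dots,x_n$, labels $y_0\ne y_1$, and two $k$-element label sets $A_0,A_1$ with the following property. For all $t\in[n]$, $b\in\{0,1\}$ and $a\in A_b$, some hypothesis equals $y_b$ at $x_t$ and $a$ at the other $n-1$ instances.

**Theorem 7 (Stars).** *Let $\mathcal Y$ and $\mathrm L(\mathcal H)$ be finite, and let $k\ge2$. Then $\rho(\mathcal H)\ge1-1/k$ if and only if $\mathcal H$ has arbitrarily large double $k$-stars.*

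*In particular, a binary class of finite Littlestone dimension has rate $\frac12$ if there are arbitrarily large sets on which it realizes all singletons and all their complements. Otherwise it has rate $0$.*

**Theorem 8 (Curves).** *Suppose that any two distinct hypotheses agree on at most $p<\infty$ instances, and let $k\ge2$. Then $\mathrm{SG}(\mathcal H)\le p+1$. Moreover, $\kappa(\mathcal H)\ge k$ if and only if infinitely many instances have two labels that are each taken by at least $k$ hypotheses.*

Both theorems are proved in Appendix C. For the class $\{x\mapsto\sin(x+\theta)\}$ on $[-\pi,\pi]$, Theorem 8 gives $\kappa=2$, so the lower bound $T/2$ of Shao et al. is asymptotically exact. For $k\ge2$, the lines $\{x\mapsto\theta x+\theta^k:\theta\in\mathbb C\}$ on $\mathbb C$ have rate $1-1/k$, because $k$ of them pass through a generic point.

## 5 Randomized Learners

A randomized learner announces a distribution $\pi_t$ and pays $\pi_t(\mathcal Y\setminus F(x_t))$. Let $R_T$ be the minimax total payment, as in Section 3 of Shao et al.

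**Theorem 9 (Binary Randomized Rates).** *If $\mathcal Y=\{0,1\}$, then $\lim_T R_T/T=\rho(\mathcal H)/2\in\{0,\frac14,\frac12\}$.*

*Proof.* Rounding $\pi_t$ to its more likely label gives $R_T\ge\mathrm{PFL}_T/2$. The matching upper bound is immediate if $\rho=0$, and uniform guessing gives it if $\rho=1$.

By Corollary 5, the remaining case has $\rho=\frac12$ and $\mathrm L(\mathcal H)<\infty$. There are $(T+1)^{\mathrm L(\mathcal H)}$ experts such that, on every instance sequence, each hypothesis is matched in all rounds by some expert (Ben-David et al., 2009). Run exponential weights on them, and let $\pi_t(y)$ be the weight of the experts predicting $y$. Give gain $\pi_t(1-y_t)$ to the experts that predicted $y_t$, and gain $0$ to the others.

The weighted average gain is $\pi_t(0)\pi_t(1)\le\frac14$, so every expert gains at most $T/4+o(T)$ in total. Fix $f\in F$. The learner pays only when $F(x_t)=\{y_t\}$, and then it pays exactly the gain of the expert matching $f$. ∎

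## 6 Beyond Finite Sequential Graph Dimension

The classes not yet covered have $\mathrm L(\mathcal H)<\infty$ and $\mathrm{SG}(\mathcal H)=\infty$. Quantization fails for them.

**Theorem 10 (Intermediate Rates).** *For every integer $m\ge1$ there is a class with countable $\mathcal X$ and $\mathcal Y$ and finite Littlestone dimension such that*
$$\mathrm{PFL}_T=\frac{2m}{3m+1}\,T+O(m).$$
*Thus the rates $\frac47,\frac35,\frac8{13},\dots$, all strictly between $\frac12$ and $\frac23$, occur.*

*Proof sketch.* A witness has three types of explanation, which normally cost the learner three rounds per hit. Whenever the adversary separates the three types, however, a later witness turns an earlier prediction into a hit. The adversary can delay this for about $m$ hits, so the best ratio is $m+1$ hits in $3m+1$ rounds. See Appendix D. ∎

Restricting the acceptable sets also destroys quantization, even with finitely many labels.

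**Example 2.** Let $1\le j\le k$ and $\mathcal Y=[k]\cup\{\circ,\bullet\}$. Each hypothesis on $\mathbb N$ has a background in $[k]$, except that it may take the value $\circ$ or $\bullet$ at one point. Admit only acceptable sets containing at least $j$ elements of $[k]$.

Every pool then has at least $j$ backgrounds, so the learner of Example 1 gets $jT/k-O(k)$ hits. The adversary shows distinct instances and reveals a witness in $\{\circ,\bullet\}$ different from the prediction. For each of the $j$ least predicted backgrounds, its pool contains the constant function and an explanation of every witness. This allows at most $jT/k$ hits, so the rate is $1-j/k$.

## 7 Conclusion

For finite label spaces, and for all classes of finite sequential graph dimension, the optimal long-run accuracy under partial feedback is zero or the reciprocal of an integer. The ambiguity number identifies that integer. Theorem 10 shows that the statement fails for general classes.

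We have not determined the full set of rates of general classes, or whether it meets $(0,\frac12)$. We also leave open the randomized rates for three or more labels, and the best error exponent in Theorem 4.

## A Proof of the Upper Bound in Theorem 4

For a distribution or multiset $\mu$ of hypotheses, let $\mu(z)$ be the fraction of $\mu$ that fits $z$. Write $h(z)=\mathbf 1[h\text{ fits }z]$. We use two published results, for a nonempty $V\subseteq\mathcal H$ with $\mathrm{SG}(\mathcal H)\le d$. Implicit constants depend only on $d$.

**(P1)** For every $E$, a deterministic rule chooses finitely supported distributions $\mu_i$ on $V$, as functions of $z_1,\dots,z_{i-1}$, such that for all $z_1,\dots,z_E$ and all $h\in V$,
$$\sum_{i=1}^E\mu_i(z_i)\le\sum_{i=1}^E h(z_i)+O\big(\sqrt{E\log(2E)}\big).$$
This is Main Result III of Hanneke et al. (2021), applied to the functions $h(\cdot)$ with all target labels equal to $0$.

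**(P2)** There is an integer $q=O(\varepsilon^{-2})$ such that every finitely supported $\mu$ on $V$ has a multiset $Q$ of $q$ members of $V$ with $\sup_z|Q(z)-\mu(z)|\le\varepsilon/2$. Indeed, the sets $\{h\in V:h\text{ fits }z\}$ have VC dimension below $2^{d+1}$ (Assouad, 1983), so uniform convergence applies (Talagrand, 1994).

**Lemma 11 (Committees).** *For $\varepsilon\in(0,1]$ there are integers $E=O(\varepsilon^{-3})$ and $q=O(\varepsilon^{-2})$ with the following property. Let $V\subseteq\mathcal H$ be nonempty and $\ell\ge1$. A deterministic rule chooses multisets $Q_1,\dots,Q_E$ of $q$ members of $V$, with $Q_i$ depending only on $Z_1,\dots,Z_{i-1}$, such that for all lists $Z_1,\dots,Z_E$ of at most $\ell$ examples each, and all $h\in V$,*
$$\sum_{i}\sum_{z\in Z_i}h(z)\ \ge\ \sum_{i}\sum_{z\in Z_i}Q_i(z)-\varepsilon E\ell .$$

*Proof.* Choose $E$ so that the error term in (P1) is at most $\varepsilon E/2$. Pad each list to length $\ell$ with a dummy example that no hypothesis fits. This does not change the sequential graph dimension.

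Draw $z_i$ uniformly from $Z_i$, independently, and run (P1). The average $\bar\mu_i=\mathbb E\mu_i$ is finitely supported and depends only on $Z_1,\dots,Z_{i-1}$. Since $z_i$ is independent of $\mu_i$, taking expectations and multiplying by $\ell$ gives
$$\sum_i\sum_{z\in Z_i}\bar\mu_i(z)\le\sum_i\sum_{z\in Z_i}h(z)+\varepsilon E\ell/2 .$$
Obtain $Q_i$ from $\bar\mu_i$ by (P2), at a further cost of $\varepsilon E\ell/2$. ∎

Fix $k=\kappa<\infty$. For $U\subseteq\mathcal X$, let $\mathrm{rk}(U)$ be the largest depth of a $(k+1)$-ambiguous tree with all its instances in $U$. Thus $\mathrm{rk}(\mathcal X)=r$. For $\mathbf h\in\mathcal H^{k+1}$, let $D(\mathbf h)$ be the set of instances at which the entries of $\mathbf h$ take pairwise distinct values.

Let $1/\varepsilon$ be a positive integer, take $E$ and $q$ from Lemma 11, and put
$$J=Eq^{k+1},\qquad n_s=(2J/\varepsilon)^s,\qquad \alpha_s=1/k-2s\varepsilon .$$

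**Lemma 12.** *If $\mathrm{rk}(U)\le s$, there is a deterministic learner for instances in $U$ that, after any number $T$ of rounds, has at least $\alpha_sT-n_s$ hits for every consistent pool.*

*Proof.* We use induction on $s$. If $s=0$, no $x\in U$ has two labels taken by hypotheses, since these would form a tree of depth one. The learner predicts the only possible label and always hits.

Let $s\ge1$. It suffices to guarantee $\alpha_sn$ hits in a block of $n=n_s$ rounds, because the learner can restart after each block. Note that $\ell=n/E$ is an integer.

*First phase.* Call a label $y$ *deep* at $x\in U$ if some $\mathbf h\in\mathcal H^{k+1}$, all of whose entries fit $(x,y)$, has $\mathrm{rk}(U\cap D(\mathbf h))\ge s$. At most one label is deep at $x$. Otherwise we could place two trees of depth $s$ below a root $x$ and obtain a tree of depth $s+1$ in $U$.

The learner predicts the deep label, or any label if there is none, until a witness is not deep. All rounds of this phase except possibly the last are hits. If the block is not over, let $V$ be the set of hypotheses fitting that last example. Then
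$$F\cap V\ne\emptyset,\qquad \mathrm{rk}(U\cap D(\mathbf h))\le s-1\quad\text{for all }\mathbf h\in V^{k+1}.$$

*Second phase.* The learner runs the rule of Lemma 11 on $V$, starting with $Q_1$. Let $Q_i$ be the current committee and $x$ the current instance.

- If $Q_i$ takes at most $k$ values at $x$, predict its most frequent value $\hat y$ and append $(x,\hat y)$ to $Z_i$. Call this round *direct*. When $Z_i$ has $\ell$ entries, move to $Q_{i+1}$.
- Otherwise, choose $k+1$ members $\mathbf h$ of $Q_i$ with $x\in D(\mathbf h)$. Forward the round, including its witness, to a copy of the inductive learner for $U\cap D(\mathbf h)$, and use its prediction. Keep one copy for each tuple $\mathbf h$.

At most $E$ committees are used, and hence at most $J$ copies. The pool is consistent with the rounds seen by each copy.

*Counting hits.* Let $T_1,T_2,T_3$ be the numbers of first-phase, direct and forwarded rounds. Each example $z\in Z_i$ has $Q_i(z)\ge1/k$. Applying Lemma 11 to a member of $F\cap V$ gives at least $T_2/k-\varepsilon n$ hits in direct rounds. The total number of hits is therefore at least
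$$(T_1-1)+(T_2/k-\varepsilon n)+(\alpha_{s-1}T_3-Jn_{s-1})\ \ge\ \alpha_{s-1}n-2\varepsilon n=\alpha_sn .$$
Here we used $\alpha_{s-1}\le1/k\le1$ and $1+Jn_{s-1}\le2Jn_{s-1}=\varepsilon n$. ∎

Apply Lemma 12 with $U=\mathcal X$ and $s=r$. Since $2J/\varepsilon=O_{d,k}(\varepsilon^{-(2k+6)})$,
$$\mathrm{PFL}_T\le(1-1/k)T+2r\varepsilon T+O_{d,k,r}\big(\varepsilon^{-(2k+6)r}\big).$$
Taking $1/\varepsilon=\lceil T^c\rceil$ proves the upper bound. ∎

## B Proof of the Lower Bound in Theorem 4

We show that $\mathrm{SG}(\mathcal H)=d<\infty$ and $\mathrm{Amb}_k(\mathcal H)=\infty$ imply $\mathrm{PFL}_T\ge T-\lfloor T/k\rfloor$. This also covers $\kappa=\infty$, by taking $k>T$. The case $k=1$ is trivial, so let $k\ge2$, and put $N=2^{d+1}$.

A *chain* is a set of nodes on one branch. Its *type* lists the direction, $0$ or $1$, from each of its nodes toward the next. A *subtree* is an embedded complete binary tree that preserves left and right descendants. We use the chain Ramsey theorem of Fioravanti et al. (2024).

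**(P3)** Fix a chain size, a finite number of colors and a depth $n$. Every coloring of the chains of that size in a sufficiently deep complete binary tree has a subtree of depth $n$ on which the color of a chain depends only on its type.

A subtree of a $k$-ambiguous tree is again $k$-ambiguous, if each node keeps its instance and the data on its two outgoing edges.

Along a branch $\sigma\in\{0,1\}^n$, write $x_t$ for the instance at level $t$, and $h^1_t,\dots,h^k_t$ for the hypotheses on the edge that $\sigma$ follows from it. Call the tree *separated* if, on every branch and for all pairwise distinct levels $s,t,u$,
$$h^i_t(x_s)=h^j_u(x_s)\quad\Longrightarrow\quad i=j .$$

**Lemma 13.** *There are separated $k$-ambiguous trees of every depth.*

*Proof.* Color each chain of three nodes by the pattern of equalities among the values that the $6k$ hypotheses on its outgoing edges take at its three instances. Apply (P3) to get a subtree of any prescribed depth $n\ge\max(7,2N+1)$.

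Call $(\sigma_t,i)$ the *kind* of $h^i_t$. In the subtree, the truth of $h^i_t(x_s)=h^j_u(x_s)$ depends only on the two kinds, on the order of $s,t,u$, and, when $s$ is not the last of the three levels, on $\sigma_s$. We call this *homogeneity*. Write $\alpha\to\beta$ if the equality holds for kind $\alpha$ at level $t$ and kind $\beta$ at level $u$ when $t<u<s$.

*Step 1: any such equality with $t<u$ implies $\alpha\to\beta$, wherever $s$ lies.* For $t<u<s$ this is the definition.

Suppose the equality holds with $t<s<u$. Choose a branch with levels
$$t_0<u_1<s_1<\dots<u_N<s_N,$$
turning at $t_0$, at each $u_a$ and at each $s_l$ in the directions that the original branch took at $t$, $u$ and $s$, respectively. Let $f$ have kind $\alpha$ at level $t_0$, let $g_a$ have kind $\beta$ at level $u_a$, and put $z_l=(x_{s_l},f(x_{s_l}))$. By homogeneity, $g_a$ fits $z_l$ whenever $a>l$. By Lemma 2(c), it also does so for some $a\le l$. Then $t_0<u_a<s_l$, so $\alpha\to\beta$.

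Suppose the equality holds with $s<t<u$. Choose levels
$$t_1<s_1<\dots<t_N<s_N<u_0,$$
again with the corresponding directions. Let $f_a$ have kind $\alpha$ at level $t_a$, let $g$ have kind $\beta$ at level $u_0$, and put $z_l=(x_{s_l},g(x_{s_l}))$. Then $f_a$ fits $z_l$ whenever $a>l$, and hence also for some $a\le l$. This is an equality with $t_a<s_l<u_0$, so the previous case applies.

*Step 2: renumbering.* Take a branch beginning $0,1,0,1,0,1$. Each kind $\alpha$ occurs once in each of the pairs of levels $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. Let $c_1(\alpha),c_2(\alpha),c_3(\alpha)$ be the values of these three hypotheses at $x_7$. If $\alpha\to\beta$, then
$$c_2(\alpha)=c_3(\beta)=c_1(\alpha)=c_2(\beta).$$

By condition 3 of Definition 3, the maps $c_2(0,\cdot)$ and $c_2(1,\cdot)$ are injective. So the pairs $(i,j)$ with $c_2(0,i)=c_2(1,j)$ form a partial matching on $[k]$. Extend it to a permutation, and use this permutation to renumber the hypotheses on all edges of direction $1$. Now $\alpha\to\beta$ implies that $\alpha$ and $\beta$ have the same number. By Step 1, the tree is separated. ∎

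**The adversary.** Two hypotheses on one edge may still coincide at an earlier instance. The adversary avoids the harmful cases as follows.

Take a separated tree of depth $2^T-1$. Write $\xi_s$ for the instance shown in round $s$. An edge below the edge played in round $s$ is *bad for round $s$* if two of its hypotheses equal $\hat y_s$ at $\xi_s$. By separation, a branch contains at most one edge that is bad for a given round.

A *window of height $w$* consists of a node, its descendants fewer than $w$ levels below it, and the outgoing edges of these nodes. Put $w_t=2^{T-t+1}-1$. Before round $t$, the adversary holds a window of height $w_t$ that lies below all played edges and has no edge bad for an earlier round. Initially this is the whole tree.

In round $t$ it shows the instance at the top of the window. It then plays an outgoing edge whose label differs from $\hat y_t$, and reveals that label. Below this edge lies a window of height $2w_{t+1}$.

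- If the upper half of that window has no edge bad for round $t$, the adversary keeps the upper half.
- Otherwise it picks such an edge and keeps the window of height $w_{t+1}$ directly below it. This window contains no further edge bad for round $t$.

Either way the invariant is preserved.

Let $F^j$ consist of the hypotheses numbered $j$ on the $T$ played edges. Each of $F^1,\dots,F^k$ is consistent. Suppose that hypotheses with two different numbers both equal $\hat y_s$ at $\xi_s$.

- Neither lies on the edge of round $s$, whose label differs from $\hat y_s$.
- They do not lie on two different edges, by separation.
- They do not lie on one earlier edge, by condition 3.
- They do not lie on one later edge, since that edge would be bad for round $s$.

This is a contradiction. So each round is a hit for at most one of the $k$ pools, and some pool allows at most $\lfloor T/k\rfloor$ hits. ∎

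## C Proof of the Two Applications

**Proof of Theorem 7.** By Lemma 2(b) and Theorem 4, we must show that $\mathrm{Amb}_k=\infty$ is equivalent to the existence of arbitrarily large double $k$-stars. Given a star, place $x_t$ at every node of level $t$, and give the edges the labels $y_0,y_1$ with their $k$ explanations. The result is a $k$-ambiguous tree.

Conversely, take a very deep $k$-ambiguous tree. For $v$ above $w$, color the chain $\{v,w\}$ by the labels $y_{v,b}$, $h^j_{v,b}(x_w)$ and $h^j_{w,b}(x_v)$, listed over all $b$ and $j$. There are finitely many colors, so (P3) gives a deep subtree on which
$$y_{v,b}=y_b,\qquad h^j_{v,b}(x_w)=p_\tau(b,j),\qquad h^j_{w,b}(x_v)=q_\tau(b,j),$$
where $\tau$ is the direction from $v$ toward $w$.

Fix $b,j,\tau,\tau'$, and let $N$ be as in Lemma 2(c). Take a chain $v_1,w_1,\dots,v_N,w_N$ that turns in direction $\tau$ at each $v_a$ and $\tau'$ at each $w_l$. The value $h^j_{v_a,b}(x_{w_l})$ is $q_{\tau'}(b,j)$ for $a>l$ and $p_\tau(b,j)$ for $a\le l$. Lemma 2(c) forces $p_\tau(b,j)=q_{\tau'}(b,j)$.

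Thus $p_0,p_1,q_0,q_1$ are one function $p$. By condition 3, each set $A_b=\{p(b,j):j\in[k]\}$ has $k$ elements. The instances on a branch are distinct, because the hypotheses on an edge agree at its own instance and disagree at all later ones. So the instances on a branch, other than the last, form a double $k$-star.

For binary labels, a double $2$-star consists of the singletons, their complements and the two constants. If the singletons and their complements are realized on a set, deleting one point supplies the constants. ∎

**Proof of Theorem 8.** Consider the binary learner that predicts "does not fit" on new examples until it has seen $p+1$ distinct fitted examples. These determine the hypothesis, so it errs at most $p+1$ times. Hence $\mathrm{SG}(\mathcal H)\le p+1$.

Call an instance *rich* if it has two labels that are each taken by at least $k$ hypotheses. On a branch of a $k$-ambiguous tree the instances are distinct, and all but the last are rich. So $\mathrm{Amb}_k=\infty$ requires infinitely many rich instances.

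Conversely, given infinitely many rich instances, build a tree from the top, placing $k$ distinct hypotheses on each edge. At each node, choose a rich instance outside the finite set on which two hypotheses of some edge above it agree. ∎

## D Proof of Theorem 10

Let $\mathcal X=\{0,1,2,\dots\}$. Write $t\lhd s$ if $2^t$ appears in the binary expansion of $s$, which implies $t<s$. This is the relation of Rado (1964).

The labels are $\star$, $0$, $1$, and $A_t,B_t,C_t$ for $t\in\mathcal X$; the last three have *index* $t$. Using labels that partly identify the hypothesis is an idea from Daniely et al. (2011).

There is a hypothesis $h_{t,b,e}$ for each *center* $t\in\mathcal X$, each bit $b$, and each $e$ that is one of the symbols $A,B$ or a set $S\subseteq\mathcal X$ with $|S|\le m$. It equals $b$ at $t$, and $\star$ at every $s\lhd t$. At all other instances $s$, its value is as follows.

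| | $t\lhd s$ | $t\not\lhd s$ |
|---|---|---|
| $e=A$ | $A_t$ | $A_t$ |
| $e=B$ | $B_t$ | $B_t$ |
| $e=S$ | $C_t$ | $B_t$ if $s\in S$, otherwise $A_t$ |

Put $\alpha=(m+1)/(3m+1)$, so that $\frac13<\alpha\le\frac12$. We show that the optimal number of hits is $\alpha T-O(m)$. The Littlestone dimension is then finite by Lemma 2(a).

**Lower bound on mistakes.** In each round the adversary chooses an instance $s$ larger than all earlier instances and all indices of earlier predictions. It sets the binary digits of $s$ so that, for each earlier instance $t$, we have $t\lhd s$ exactly when $A_t$ has been predicted at least $m$ times after the round of $t$. It reveals a bit $b_s$ different from the prediction. The pool will contain one hypothesis $h_{t,b_t,e_t}$ for each played instance $t$.

Let $G_t$ be the set of rounds after the round of $t$ whose prediction has index $t$. Let $S_t$ consist of the instances of the first $m$ such rounds with prediction $A_t$, or of all of them if there are fewer than $m$.

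Consider the three candidates $e\in\{A,B,S_t\}$. By the table and the choice of $S_t$, at most one candidate matches the prediction in each round of $G_t$. Moreover, $S_t$ matches only at instances $s$ with $t\lhd s$. Let $e_t$ be a candidate with the fewest matches, and let $\ell_t$ be that number.

The *group* of $t$ is $G_t$, together with the round of $t$ if $\star$ was predicted there. The groups are disjoint. Every hit lies in a group, since a predicted bit is always wrong and a predicted index is never a later instance. It remains to bound the fraction of hits in each group.

- Suppose $A_t$ is predicted fewer than $m$ times in $G_t$. Then no played $s$ has $t\lhd s$. Hence $\ell_t=0$, and $\star$ is not acceptable at $t$, so the group has no hits.
- Otherwise, candidate $A$ has at least $m$ matches, so $|G_t|\ge2\ell_t+\max(\ell_t,m)$. If the group omits the round of $t$, its fraction of hits is at most $\frac13$. If it includes that round, the fraction is at most
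$$\frac{1+\ell_t}{1+2\ell_t+\max(\ell_t,m)}\le\alpha,$$
since the left side is maximized at $\ell_t=m$.

So the learner has at most $\alpha T$ hits.

**Upper bound on mistakes.** On a repeated instance the learner repeats an earlier witness. We *discard* these rounds, and all other rounds noted below as certain hits; they only improve the ratio. Thus we may assume that the instances are distinct.

Suppose a witness with index $t$ ever appears. Then the pool contains some $h_{t,b,e}$, where $e$ is either a set or one known symbol. Outside at most $m+1$ instances, this hypothesis equals one of two known functions: $h_{t,0,\emptyset}$, or the hypothesis with that symbol. From then on the learner alternates between the two. It hits in at least half of the remaining rounds, less $m+2$.

Until that happens, the learner proceeds as follows. To *probe* is to predict $\star$. If the witness of a probe is $\star$, the round is a hit and is discarded. If it is a bit, the instance becomes an *anchor*, and the pool contains a hypothesis centered there.

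The learner probes until it finds an anchor $t$, and then starts the *stage* of $t$. Let $n_A,n_B,n_C$ count the predictions of $A_t,B_t,C_t$ in this stage. On an instance $s$:

1. If $s\lhd t$, predict $\star$. This is a hit and is discarded.
2. If neither $s\lhd t$ nor $t\lhd s$, predict $A_t$ when $n_A=n_B$, and $B_t$ otherwise.
3. If $t\lhd s$ and the stage has not yet produced a new anchor, probe.
4. If $t\lhd s$ and it has produced one, predict $C_t$ when $n_C<\min(n_A,m)$, and $B_t$ otherwise.

The stage ends as soon as it has produced a new anchor $t'$ and we have $n_B=n_A$ and $n_C=\min(n_A,m)$. The stage of $t'$ then begins.

Throughout a stage, $n_A-1\le n_B\le n_A$ and $n_C\le\min(n_A,m)$. Fix a member of the pool centered at $t$. According as its parameter $e$ is $A$, $B$ or a set, it matches at least
$$n_A,\qquad n_B,\qquad\text{or}\qquad\max(n_A-m,0)+n_C$$
of the counted predictions. When the stage ends, all three quantities equal $n_A$. In addition, $t\lhd t'$ and the pool has a member centered at $t'$, so the probe at $t$ was a hit.

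Charge the probe at $t$ to the stage of $t$. A completed stage then has a fraction of hits of at least
$$\frac{1+n_A}{1+2n_A+\min(n_A,m)}\ge\alpha,$$
since the left side is minimized at $n_A=m$. The one unfinished stage, including the probes at its anchors, has at most $2n_A+m+3$ undiscarded rounds and at least $n_A-m$ hits. As $\alpha\le\frac12$, the learner gets at least $\alpha T-O(m)$ hits in total.

The two bounds give $\mathrm{PFL}_T=(1-\alpha)T+O(m)=\frac{2m}{3m+1}T+O(m)$. ∎
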